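\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title{On Unbounded Computing Times in Parallel Fixed-Point Algorithms:\\ Nearly Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

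\begin{document}
\maketitle

\begin{abstract}
Asynchronous algorithms are meant to keep a large system from running at the pace of its slowest node. This paper asks how far that is possible when the task is to find a fixed point of a nonexpansive operator on a Hilbert space, and each of $m$ nodes can evaluate only its own block of the operator. Evaluations take IID times distributed like a random variable $Y\in(0,\infty)$. They cannot be interrupted, and they are the only cost.

We determine the smallest root-mean-square residual that can be guaranteed at time $t$ from unit initial distance, uniformly in $m$ and in the dimension. Up to subpolynomial factors in the residual and in the time, it is
\[
\max\Big\{\big(\EE\min\{Y/t,1\}^2\big)^{1/2},\ \PP[Y>t]^{1/3}\Big\}.
\]
No moment assumption is needed, and the lower bound covers all randomized methods. For a power-law tail of index $\alpha$, the optimal rate is $t^{-\min\{1,\alpha/3\}+o(1)}$. The rate $t^{-1+o(1)}$ of a machine without delays is attainable uniformly in $m$ exactly when $Y$ has all moments of order below three.

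When the expected remaining time of a running evaluation is always bounded, we remove the subpolynomial loss: an accelerated relative of the asynchronous algorithm ARock has residual $O(1/t)$, with a constant independent of $m$.
\end{abstract}

\section{Introduction}
Many large problems in optimization and scientific computing are solved by iterating a nonexpansive operator whose data are spread over many machines. The time that a machine needs for its share is unpredictable, and the more machines there are, the more likely it is that one of them is stalled. This paper studies what such stalls must cost.

\subsection{Motivation}
A synchronous iteration waits for all $m$ nodes. If their computing times are independent copies of an unbounded random variable $Y$, the probability of completing even one iteration by time $t$ is $\PP[Y\le t]^m$. This tends to $0$ as the system grows. Removing this synchronization penalty is the purpose of asynchronous algorithms.

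Hannah and Yin \cite{HY} proved that the asynchronous algorithm ARock \cite{ARock} converges for nonexpansive operators under unbounded delays. They assume that the updated blocks are IID and independent of the delays. As they point out, letting every node update random blocks is bad for data locality. They suggest giving each node one block, with updates at Poisson times, and they raise the question of going beyond the Poisson case.

Once blocks belong to nodes, nobody can do the work of a stalled node, and the delay of an update is tied to its block. We therefore pose the question for all algorithms, and in wall-clock time: \emph{given the law of $Y$, what is the best rate that can be guaranteed regardless of the number of nodes?}

\subsection{Fixed-point algorithms}
Let $\HH=\HH_1\times\dots\times\HH_m$ be a product of separable real Hilbert spaces. Let $T:\HH\to\HH$ be \textbf{nonexpansive} ($1$-Lipschitz), let $x^*$ be any fixed point of $T$, and put $S=I-T$. Subscripts denote blocks, and superscripts denote iterations. For a set $A$ of blocks, $x_A$ is the vector that agrees with $x$ on $A$ and is zero elsewhere. Nonexpansiveness is equivalent to
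\begin{equation}\label{eq:coco}
\ip{Sx-Sy,x-y}\ge\tfrac12\n{Sx-Sy}^2\qquad\text{for all }x,y\in\HH.
\end{equation}
Gradient descent, forward-backward splitting, Douglas--Rachford splitting and ADMM for convex problems all fit this framework; see \cite{HY}.

Progress is measured by the \textbf{fixed-point residual} $\n{Sx}$. Halpern's iteration has residual at most $2\n{x^0-x^*}/(k+1)$ after $k$ evaluations of $T$ \cite{Lieder}, and this order is optimal \cite{PR}. So $1/t$ is the benchmark for a machine without delays.

\subsection{Setup}

\subsubsection{Methods}
\begin{defn}[Method]\label{def:method}
A method is given a starting point $x^0$. At any time it may start a \textbf{job} on an idle node $i$, at any point $y\in\HH$. The node is then busy for a positive time, the \textbf{duration} of the job, after which it returns $T_iy$. Jobs cannot be interrupted. Every decision of the method, including its output at time $t$, may depend measurably on its own random bits and on everything that it has observed so far.
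\end{defn}

Only jobs take time. The method has a clock, and vector arithmetic and communication are free, except insofar as they are counted in the durations. The \textbf{history} at a given moment consists of all observations made, and all random bits used, up to that moment.

\subsubsection{Computing times}
Fix a random variable $Y$ with $0<Y<\infty$. The basic model is the following.

\begin{asmp}[IID computing times]\label{as:iid}
The durations of the jobs, listed in starting order, are independent copies of $Y$. They are independent of the method's random bits.
\end{asmp}

Our general upper bound needs less. The next assumption allows durations that depend on the node, on the query point and on the past. It also allows any dependence among jobs that start together.

\begin{asmp}[Dominated computing times]\label{as:dom}
Given the history at its start, each job lasts longer than $s$ with probability at most $\PP[Y>s]$, for every $s>0$.
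\end{asmp}

\begin{defn}[Optimal residual]
Under Assumption~\ref{as:iid}, let
\[
\cR(t)=\sup_{m,\ \HH_1,\dots,\HH_m}\ \ \inf_{\text{methods}}\ \ \sup_{T}\ \big(\EE\n{Sx}^2\big)^{1/2}.
\]
Here $x$ is the output at time $t$, and $T$ ranges over the nonexpansive operators with a fixed point within distance $1$ of $x^0=0$. The method may know $t$ and the law of $Y$.
\end{defn}

\subsection{The nested deadline algorithm}
Our main algorithm nests proximal point loops on geometrically growing time scales. Every step ends at a time that is fixed in advance. A \textbf{call} is specified by a set $A$ of idle nodes, a center $c\in\HH$ and a starting point $w\in\HH$. At level $j$, it approximates the solution $z$ of
\begin{equation}\label{eq:target}
S_iz+\mu_j(z_i-c_i)=0\quad(i\in A),\qquad z_i=w_i\quad(i\notin A).
\end{equation}
We call $z$ the \textbf{target} of the call.

\begin{defn}[Nested deadline algorithm]\label{def:nested}
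Take real parameters $K>1$, $L>0$ and integers $n,J\ge1$. Put
\[
\mu_j=K^{2-j},\qquad \tau_j=(2n)^jL.
\]
The procedure $\mathrm{Solve}_j(A,c,w)$ takes time exactly $\tau_j$ and is defined as follows.

\emph{Level $0$.} Start a job at $w$ on each node of $A$, and wait for time $L$. Return $x$, where $x_i=(T_iw+\mu_0c_i)/(1+\mu_0)$ if $i\in A$ and its job has finished, and $x_i=w_i$ otherwise. Late answers are ignored.

\emph{Level $j\ge1$.} Put $w^0=w$. For $k=0,\dots,n-1$:
\begin{enumerate}
\item Let $D_k$ be the set of nodes of $A$ that are busy now. Obtain $\tilde w^k$ from $w^k$ by resetting the blocks in $D_k$ to those of $w$.
\item Compute $w^{k+1}=\mathrm{Solve}_{j-1}\big(A\setminus D_k,\ \tfrac1Kc+(1-\tfrac1K)w^k,\ \tilde w^k\big)$.
\item Start no job for a further time $\tau_{j-1}$.
\end{enumerate}
Return $w^n$.

The output of the algorithm is $\mathrm{Solve}_J(\{1,\dots,m\},x^0,x^0)$.
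\end{defn}

Thus a stalled block is rolled back, and the longer the stall lasts, the older the value that replaces it.

\subsection{New results and contributions}
We first bound $\cR(t)$ from both sides for every law of $Y$. We then remove the remaining gap for a class of laws with light tails.

\subsubsection{Arbitrary computing times}
Define
\begin{equation}\label{eq:psi}
\psi(t)=\max\Big\{\big(\EE\min\{Y/t,1\}^2\big)^{1/2},\ \PP[Y>t]^{1/3}\Big\}\in(0,1].
\end{equation}
For small $\eps>0$, let
\[
K(\eps)=\exp\sqrt{\log(1/\eps)\,\log\log(1/\eps)}.
\]
This grows more slowly than any positive power of $1/\eps$.

\begin{thm}[Convergence under arbitrary computing times]\label{thm:upper}
There is an absolute constant $\eps_0>0$ with the following property. Let Assumption~\ref{as:dom} hold, and let $\psi(t)\le\eps\le\eps_0$. With parameters that depend only on $\eps$ and $t$, the nested deadline algorithm stops by time $K(\eps)^{10}\,t$, and its output $x$ satisfies
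\[
\big(\EE\n{Sx}^2\big)^{1/2}\le K(\eps)^4\,\eps\,\n{x^0-x^*}.
\]
This holds for every $m$ and every nonexpansive $T$ with a fixed point.
\end{thm}

\begin{thm}[Lower bound for all methods]\label{thm:lower}
Let Assumption~\ref{as:iid} hold, let $t>0$, and write $\psi=\psi(t)$. There are $m=O(\psi^{-6}\log(2/\psi))$ and finite-dimensional spaces $\HH_1,\dots,\HH_m$ with the following property. For every method started at $x^0=0$, there is a nonexpansive $T$ with a fixed point of norm at most $1$ such that the output $x$ at time $t$ satisfies
\[
\PP\big[\n{Sx}\ge\psi/1000\big]\ge\tfrac12.
\]
\end{thm}

Together, the theorems say that for all large $t$, with $K=K(\psi(t))$,
\begin{equation}\label{eq:both}
\cR(t)\ge\psi(t)/2000\qquad\text{and}\qquad \cR(K^{10}t)\le K^4\psi(t).
\end{equation}

\begin{cor}[Optimal exponents]\label{cor:exp}
As $t\to\infty$:
\begin{enumerate}
\item $\cR(t)\to0$ for every law of $Y$.
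\item If $\PP[Y>s]=s^{-\alpha+o(1)}$ with $\alpha>0$, then $\cR(t)=t^{-\min\{1,\alpha/3\}+o(1)}$.
\item $\cR(t)=t^{-1+o(1)}$ if and only if $\EE Y^q<\infty$ for all $0<q<3$.
\end{enumerate}
\end{cor}

\begin{rem}[Interpretation]
In the worst case, residual $\eps$ requires about $1/\eps$ successive rounds that involve most nodes. The first term of $\psi$ is the cost of finding a needed node busy with an earlier job. It is a second moment because a long job is both more likely to be met and slower to end. The second term arises because those rounds leave a fraction of about $\PP[Y>t]/\eps$ of the nodes busy beyond time $t$, and this fraction must be $O(\eps^2)$.

For $1<\alpha<3$, a single node running Halpern's iteration has residual $O(1/t)$ with high probability, by the law of large numbers. By Theorem~\ref{thm:lower}, part of the synchronization penalty is then unavoidable for every method.
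\end{rem}

\subsubsection{Bounded mean residual time}

\begin{asmp}[Bounded mean residual time]\label{as:mrl}
There are known numbers $b_1,\dots,b_m>0$ such that, at every stopping time at which node $i$ is running or starting a job, the remaining time of that job has conditional mean at most $b_i$ given the history.
\end{asmp}

IID times satisfy this when $\sup_s\EE[Y-s\mid Y>s]<\infty$, as for bounded, exponential and gamma laws. The assumption requires neither independence nor stationarity, and durations may depend on the iterates.

\begin{thm}[Convergence under bounded mean residual time]\label{thm:stack}
Let Assumption~\ref{as:mrl} hold, and let $h=\min_ib_i$. At each time $t=Nh$ with $N\ge1$ an integer, the stack algorithm of Definition~\ref{def:stack} holds a point $x^N$ with
\[
\EE\sum_{i=1}^m\frac{\n{S_ix^N}^2}{b_i}\le\Big(\frac{300}{t}\Big)^2\sum_{i=1}^mb_i\n{x^0_i-x^*_i}^2 .
\]
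In particular, if all $b_i$ equal $b$, then $(\EE\n{Sx^N}^2)^{1/2}\le300\,b\,\n{x^0-x^*}/t$.
\end{thm}

This algorithm has a single loop and a constant step size, and it does not need to know $t$. Like ARock, it applies updates however late they are. Table~\ref{tab} lists some consequences of the three theorems.

\begin{table}[ht]
\centering
\caption{Example distributions and optimal rates\label{tab}}
\medskip
\begin{tabular}{c|c|c}
\hline
\textbf{Law of $Y$} & \textbf{Typical time of one synchronous step} & $\cR(t)$\\
\hline\hline
Exponential or gamma & $\Theta(\log m)$ & $\Theta(1/t)$\\
Lognormal & $\exp\Theta(\sqrt{\log m})$ & $t^{-1+o(1)}$\\
Pareto, index $\alpha\ge3$ & $\Theta(m^{1/\alpha})$ & $t^{-1+o(1)}$\\
Pareto, index $0<\alpha<3$ & $\Theta(m^{1/\alpha})$ & $t^{-\alpha/3+o(1)}$\\
\hline
\end{tabular}
\end{table}

\begin{rem}[Interruptible jobs]
Suppose that IID jobs could be interrupted, and let $b$ be a median of $Y$. Restarting every job that has run for time $b$ gives Assumption~\ref{as:mrl} with $b_i=3b$. Theorem~\ref{thm:stack} then gives the rate $O(1/t)$ for every law. The slower rates in Corollary~\ref{cor:exp} are therefore the price of stalls that a restart cannot cure.
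\end{rem}

\begin{rem}[Limitations]
We do not know whether the factors $K$ in \eqref{eq:both} are necessary. They are large, so Theorem~\ref{thm:upper} identifies a rate and does not supply practical parameters. The lower bound uses many nodes, high dimension and a general nonexpansive operator. We make no claim about ARock itself in this model.
\end{rem}

\subsection{Related work}
The closest work is \cite{HY}, whose question we take up. Rates for asynchronous fixed-point iterations with randomly sampled blocks were later obtained in \cite{HY2,FJ,DEGAS}, and \cite{HY2} also analyzes the synchronization penalty. Tran-Dinh and Luo \cite{TL} accelerated randomized block-coordinate methods for cocoercive equations. Nguyen-Trung and Tran-Dinh \cite{NT} give accelerated asynchronous methods under a bound on the delays. Minimax bounds for monotone variational inequalities, in terms of a delay parameter, appear in \cite{VI}.

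For blocks that belong to nodes, the classical theory allows unbounded delays but relies on conditions such as contraction in a maximum norm \cite{BT}. In the Hilbert norm, deterministic activation has been treated with bounded delays \cite{CE}, and in cyclic order with decreasing steps or strong monotonicity \cite{CWY}. Even, Hendrikx and Massouli\'e \cite{EHM} use Poisson clocks to handle bounded heterogeneous delays in strongly convex minimization. Wall-clock complexity has been studied for stochastic gradient methods with fixed \cite{TR} and random \cite{MOR} computing times. We know of no earlier rate that is uniform in $m$ for nonexpansive operators with node-owned blocks and general unbounded computing times.

Several ingredients of our proofs are known. Each level of the nested deadline algorithm is an inexact proximal point method \cite{Rock}. Correcting rare long faults on long time scales is an idea from reliable computation \cite{Gacs}. Our hard operator is a chain, as in \cite{PR}, hidden by random directions and thresholds, as in \cite{WS}. The stack algorithm uses differences of consecutive block evaluations \cite{TL}, queries at running averages \cite{Cut} and last-come-first-served service \cite{KYG}. Its analysis uses virtual iterates \cite{Mania}.

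\subsection{Structure of the paper}
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower} and Corollary~\ref{cor:exp}. Section~\ref{sec:stack} defines the stack algorithm and proves Theorem~\ref{thm:stack}.

\section{Proof of Convergence for Arbitrary Computing Times}\label{sec:upper}
We prove a statement with free parameters, and choose them in Section~\ref{sec:param}. Put
\[
\delta_0=\PP[Y>L],\qquad \delta_j=n^j\,\PP[Y>\tau_{j-1}]\quad(j\ge1).
\]

\begin{thm}[Convergence of the nested deadline algorithm]\label{thm:full}
Let Assumption~\ref{as:dom} hold. Suppose that $K\ge36$, $n\ge10K\log K$, and
\begin{equation}\label{eq:cond}
K^j\delta_j\le K^{-6}\qquad(0\le j<J).
\end{equation}
Then, with $\nu=\mu_{J-1}$, the output $x$ satisfies
\[
\big(\EE\n{Sx}^2\big)^{1/2}\le\Big(\mu_J+\big[2\nu e^{-n/(2K)}+8K(\nu+2)\delta_J\big]^{1/2}\Big)\n{x^0-x^*}.
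\]
\end{thm}

\subsection{Proof outline}
Few nodes are stalled at any moment. However, the iterates depend on which nodes those are, so the error may be concentrated on them. The proof deals with this in three steps.
\begin{enumerate}
\item \textbf{Rolling back.} A stalled block is reset to a value that was fixed before the stall began. The expected damage is then proportional to the probability of the stall.
\item \textbf{Pausing.} Because of the pauses, only jobs longer than $\tau_{j-1}$ cause a reset at level $j$.
\item \textbf{Induction over levels.} Shorter stalls cause errors that are relative to the current distance from the target. The contraction of the proximal step absorbs them, so they do not accumulate from level to level.
\end{enumerate}

\subsection{Preliminary results}
The equations \eqref{eq:target} say that $z_i=(T_iz+\mu_jc_i)/(1+\mu_j)$ on $A$ and $z_i=w_i$ elsewhere. By the contraction principle, the target exists and is unique. It is determined by the history at the start of the call. All points below arise from finitely many Lipschitz operations, so all expectations are finite.

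Fix a call $\mathrm{Solve}_j(A,c,w)$ with $j\ge1$ and target $z$. Probabilities and expectations are conditional on the history at its start. By induction, every $w^k$ agrees with $w$ outside $A$.

\begin{lem}[Cost of rolling back]\label{lem:reset}
For every $k$, we have $\EE\n{(w-z)_{D_k}}^2\le\delta_j\n{w-z}^2$.
\end{lem}

\begin{proof}
A node $i\in A$ is idle when the call starts. Because of the pause, it can belong to $D_k$ only if a job that it started during the call lasts longer than $\tau_{j-1}$. The call has $n^j$ predetermined moments at which jobs may start. Assumption~\ref{as:dom} and a union bound give $\PP[i\in D_k]\le\delta_j$. The numbers $\n{w_i-z_i}^2$ are fixed at the start of the call, so we may multiply by them and sum.
\end{proof}

\subsection{Building a Lyapunov function}
We need to control the residual even on blocks that nobody is evaluating. For $\nu>0$, define a metric on $\HH$ by
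\[
d_\nu(x,y)^2=\n{x-y}^2+\frac1{2\nu}\n{Sx-Sy}^2 .
\]
Write $\mu=\mu_j$, $\nu=\mu_{j-1}=K\mu$ and $r=1-1/K$.

\subsubsection{A fundamental inequality}

\begin{prop}[Fundamental inequality]\label{prop:fund}
Let $y$ be the target of the subcall that computes $w^{k+1}$. Then
\[
d_\nu(y,z)^2\le r^2\n{w^k-z}^2+(1+2/\nu)\n{(w-z)_{D_k}}^2 .
\]
\end{prop}

\begin{proof}
Put $g=Sy-Sz$, $e=(y-z)_{A\setminus D_k}$ and $a=(w-z)_{D_k}$. Since $y=w$ outside $A\setminus D_k$ and $z=w$ outside $A$, we have the orthogonal decomposition $y-z=e+a$. On the blocks of $A\setminus D_k$, the two targets satisfy
\[
Sy+\nu y=\mu c+\nu r w^k,\qquad Sz+\nu z=\mu c+\nu rz .
\]
Hence $g=\nu\big(r(w^k-z)-e\big)$ on these blocks. By \eqref{eq:coco} and Young's inequality,
\begin{align*}
\tfrac12\n g^2&\le\ip{g,a}+\nu\ip{r(w^k-z)-e,\,e}\\
&\le\tfrac14\n g^2+\n a^2+\tfrac\nu2\big(r^2\n{w^k-z}^2-\n e^2\big).
\end{align*}
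Rearrange, multiply by $2/\nu$, and add $\n a^2$ to both sides.
\end{proof}

\subsubsection{Analysis of the Lyapunov function}
Call level $j$ \textbf{accurate} if every call at that level, with starting point $w$, target $z$ and output $x$, satisfies
\begin{equation}\label{eq:accurate}
\EE\,d_{\mu_j}(x,z)^2\le K^{-3}\n{w-z}^2,
\end{equation}
conditionally on the history at its start.

\begin{lem}[Descent lemma]\label{lem:descent}
Let $K\ge36$, and suppose that level $j-1$ is accurate. Then every call at level $j$ satisfies
\[
\EE\,d_\nu(w^n,z)^2\le\big(e^{-n/(2K)}+4K(1+2/\nu)\delta_j\big)\n{w-z}^2 .
\]
\end{lem}

\begin{proof}
Put $\xi_0=\n{w-z}^2$ and $\xi_k=\EE\,d_\nu(w^k,z)^2$ for $k\ge1$. In both cases $\EE\n{w^k-z}^2\le\xi_k$. Let $\beta=(1+2/\nu)\delta_j\xi_0$. Fix $k$, let $y$ be as in Proposition~\ref{prop:fund}, and put $M=(r^2\xi_k+\beta)^{1/2}$. That proposition and Lemma~\ref{lem:reset} give
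\[
\EE\,d_\nu(y,z)^2\le M^2 .
\]
Since $\tilde w^k-y=(w^k-y)_{A\setminus D_k}$ and $r\ge\frac12$, we also have
\[
\big(\EE\n{\tilde w^k-y}^2\big)^{1/2}\le\xi_k^{1/2}+M\le3M .
\]
Apply \eqref{eq:accurate} at the start of the subcall, and then use the triangle inequalities for $d_\nu$ and for $L^2$:
\[
\xi_{k+1}^{1/2}\le M+3K^{-3/2}M\le\Big(1+\frac1{2K}\Big)M .
\]
Now $(1+\frac1{2K})r\le1-\frac1{2K}$ and $(1+\frac1{2K})^2\le2$. Therefore
\[
\xi_{k+1}\le\Big(1-\frac1{2K}\Big)\xi_k+2\beta .
\]
Iterating gives $\xi_n\le e^{-n/(2K)}\xi_0+4K\beta$.
\end{proof}

\subsection{Convergence proof}

\begin{lem}[Accuracy of the inner levels]\label{lem:levels}
Under the conditions of Theorem~\ref{thm:full}, levels $0,\dots,J-1$ are accurate.
\end{lem}

\begin{proof}
\textbf{1. Level $0$.} Let $D\subseteq A$ be the set of nodes that miss the deadline. On $A\setminus D$ we have $x_i-z_i=(T_iw-T_iz)/(1+K^2)$. On $D$ we have $x_i=w_i$, and outside $A$ we have $x_i=z_i$. Hence
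\[
\EE\n{x-z}^2\le(K^{-4}+\delta_0)\n{w-z}^2\le2K^{-4}\n{w-z}^2 .
\]
Since $S$ is $2$-Lipschitz, $d_{\mu_0}(x,z)^2\le2\n{x-z}^2$. This gives \eqref{eq:accurate}.

\textbf{2. Induction.} Let $1\le j<J$, and suppose that level $j-1$ is accurate. We have $d_\mu^2\le Kd_\nu^2$ and $1+2/\nu=1+2K^{j-3}\le K^j$. By Lemma~\ref{lem:descent} and \eqref{eq:cond},
\[
\EE\,d_\mu(w^n,z)^2\le K\big(K^{-5}+4K\cdot K^{-6}\big)\n{w-z}^2\le K^{-3}\n{w-z}^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
The target of the outermost call satisfies $Sz=\mu_J(x^0-z)$. By \eqref{eq:coco}, $\ip{x^0-z,z-x^*}\ge0$. Hence $\n{x^0-z}\le\n{x^0-x^*}$ and $\n{Sz}\le\mu_J\n{x^0-x^*}$. Lemmas~\ref{lem:descent} and~\ref{lem:levels} give
\[
\EE\n{Sx-Sz}^2\le2\nu\,\EE\,d_\nu(x,z)^2\le\big(2\nu e^{-n/(2K)}+8K(\nu+2)\delta_J\big)\n{x^0-x^*}^2 .
\]
The triangle inequality completes the proof.
\end{proof}

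\subsection{Parameter choice}\label{sec:param}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\ell=\log(1/\eps)$ and choose
\[
K=K(\eps),\qquad n=\lceil10K\ell\rceil,\qquad L=K^5\eps t .
\]
Let $J$ be the least integer with $\mu_J=K^{2-J}\le\eps$. Then $K^J<K^3/\eps$ and $J<3+\sqrt{\ell/\log\ell}$. It follows that $(22\ell)^J\le K^{1+o(1)}$ as $\eps\to0$. So we can choose an absolute constant $\eps_0$ such that, for $\eps\le\eps_0$,
\[
K\ge36,\qquad K^{15}\eps\le1,\qquad 10K\log K\le n\le K^2/2,\qquad (2n)^J\le K^5/\eps .
\]
The running time is $\tau_J=(2n)^JL\le K^{10}t$.

Since $\psi(t)\le\eps$, we have for all $s>0$
\[
\PP[Y>s]\le\eps^2t^2/s^2+\eps^3 .
\]
Indeed, for $s\le t$ this is Markov's inequality for $\min\{Y,t\}^2$, and for $s>t$ it follows from $\PP[Y>t]\le\eps^3$. Thus $\delta_0\le K^{-10}+\eps^3\le K^{-6}$. For $1\le j<J$, using $K\le n$,
\[
K^j\delta_j\le\frac{(Kn)^j}{(2n)^{2j-2}}K^{-10}+(Kn)^J\eps^3\le n^2K^{-10}+K^8\eps\le K^{-6}.
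\]
So \eqref{eq:cond} holds.

Finally, $\tau_{J-1}\ge K^{J-2}\eps t\ge t$, so $\delta_J\le n^J\eps^3\le K^5\eps^2$. Also $\nu\le K\eps\le1$ and $e^{-n/(2K)}\le\eps^5$. The factor in Theorem~\ref{thm:full} is therefore at most
\[
\eps+\big(2\eps^5+24K^6\eps^2\big)^{1/2}\le(1+5K^3)\eps\le K^4\eps. \qedhere
\]
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

\subsection{Proof outline}
The hard operator is a chain of $2N$ links that must be discovered in order. Each of the first $N$ links is hidden at one random node, so finding it typically requires jobs on a constant fraction of all nodes. These jobs keep nodes busy, which delays later links and accounts for the first term of $\psi$. Each of the last $N$ links is spread evenly over all nodes. A node that is lost during the search cannot supply its share of them, which accounts for the second term.

We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}: the empirical distribution function of $q$ IID samples is uniformly within $\gamma$ of the true one, except with probability at most $2e^{-2q\gamma^2}$.

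\subsection{Building the operator}
Put
\[
N=\lceil100/\psi\rceil,\quad \gamma=\min\{N^{-2},\psi^3/2\},\quad q=\lceil\gamma^{-2}\log(20N)\rceil,\quad m=20q,
\]
and let $h=(2N)^{-1/2}$ and $\zeta=h/(8N\sqrt m)$. Take $\HH_i=(\RR^d)^{2N}$, with $d$ chosen below.

Let $v_{i,j}$ be a uniformly random unit vector in the $j$th factor of $\HH_i$. Let $i_1,\dots,i_N$ be uniformly random nodes. All these choices are independent of each other, of the durations, and of the method's random bits. Define
\[
\omega_{i,j}=\begin{cases}\mathbf 1\{i=i_j\},&1\le j\le N,\\ m^{-1/2},&N<j\le2N,\end{cases}
\qquad u_j=\sum_{i=1}^m\omega_{i,j}v_{i,j}.
\]
Both $(v_{i,j})$ and $(u_j)$ are orthonormal families. With $\Pi$ the projection onto the ball of radius $2$, put
\[
f_0(x)=h,\qquad f_j(x)=\min\Big\{h,\ \sum_{i}\omega_{i,j}\big(\ip{v_{i,j},\Pi x}-\zeta\big)_+\Big\},\qquad Tx=\sum_{j=1}^{2N}f_{j-1}(x)\,u_j .
\]
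By Cauchy--Schwarz, $|f_j(x)-f_j(y)|^2\le\sum_i\ip{v_{i,j},\Pi x-\Pi y}^2$ for $j\ge1$. So $T$ is nonexpansive. It takes values in the unit ball, and hence has a fixed point there.

Fix a method, and let it start no jobs after time $t$. It suffices to prove the probability bound for this random $T$, since some realization of $T$ then satisfies it.

\subsection{Preliminary results}
We work with a \textbf{censored run}. Say that $v_{i,j}$ is \textbf{revealed} once a job has returned an answer with a nonzero component along it. In the censored run, the answer to a job is computed with the sums in the $f_j$ restricted to the vectors that are revealed when the job starts.

Let $E_1$ be the event that, in the censored run, $|\ip{v_{i,j},\Pi y}|\le\zeta$ whenever $y$ is a query point or the output and $v_{i,j}$ is not yet revealed. On $E_1$, censoring changes no answer, so the censored run is the true run.

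\begin{lem}[Unrevealed directions cannot be guessed]\label{lem:guess}
There is a $d$, independent of the method, for which $\PP[E_1]\ge0.9$.
\end{lem}

\begin{proof}
The expected number of jobs that one node starts by time $t$ is at most
\[
U=\sum_{k\ge0}\PP[Y_1+\dots+Y_k\le t]<\infty,
\]
where the $Y_k$ are independent copies of $Y$. Fix $v=v_{i,j}$ and condition on all other randomness. Until $v$ is revealed, the censored run does not depend on $v$. For each point $y$ produced before then, Chebyshev's inequality gives $\PP[|\ip{v,\Pi y}|>\zeta]\le4/(d\zeta^2)$. A union bound over points and vectors shows that $E_1$ fails with probability at most $8Nm(mU+1)/(d\zeta^2)$. Take $d$ large.
\end{proof}

In the censored run, a vector with second index $j+1$ can be revealed only by a job that starts after some vector with second index $j$ has been revealed. Let $s_1=0$. For $1\le j\le N$, let $s_{j+1}\in(0,\infty]$ be the time at which $u_j=v_{i_j,j}$ is revealed. We call $[s_j,s_{j+1})$ \textbf{stage $j$}. A stage is \textbf{short} if it ends at a finite time and fewer than $q$ jobs start in it.

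If $s_j\le t$, let $\rho_{i,j}$ be the time still needed at $s_j$ by a job that node $i$ started before $s_j$, or $0$ if no such job is running. Put
\[
W_j=\frac1m\sum_{i=1}^m\min\{\rho_{i,j},t\},
\]
and put $W_j=0$ if $s_j>t$.

\begin{lem}[Cost of the search]\label{lem:search}
Each of the following events has probability at least $0.9$.
\begin{itemize}
\item[$E_2$:] At most $N/2$ stages are short.
\item[$E_3$:] $\sum_{j=1}^NW_j\le20t$.
\item[$E_4$:] In every stage in which at least $q$ jobs start, the durations of the first $q$ have an empirical distribution function uniformly within $\gamma$ of that of $Y$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $j\le N$ and condition on all randomness except $i_j$. Consider the reference run in which the terms $u_j,\dots,u_{2N}$ are deleted from every censored answer. It does not depend on $i_j$. The censored run agrees with it until node $i_j$ finishes a job started at or after $s_j$. In particular, the reference run determines $s_j$ and all $\rho_{i,j}$, while $i_j$ remains uniform.

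\textbf{1. The event $E_2$.} If stage $j$ is short, then $i_j$ is the node of one of the first $q$ jobs that the reference run starts from time $s_j$ on. This has probability at most $q/m=1/20$. Sum over $j$ and apply Markov's inequality.

\textbf{2. The event $E_3$.} If $s_j\le t$, then $s_{j+1}-s_j\ge\rho_{i_j,j}$. Averaging over $i_j$ gives
\[
\EE W_j\le\EE\big[\min\{s_{j+1}-s_j,t\};\ s_j\le t\big].
\]
The terms $\min\{s_{j+1}-s_j,t\}$ with $s_j\le t$ sum to at most $2t$. Apply Markov's inequality again.

\textbf{3. The event $E_4$.} Now condition on $T$ and on the method's random bits. The run up to the start of job $k+1$ is determined by the first $k$ durations. So the number of jobs started before $s_j$, taken to be infinite if $s_j=\infty$, is a stopping time for the sequence of durations. When it is finite, the next $q$ terms of that sequence are IID. Hence $E_4$ fails with probability at most $2Ne^{-2q\gamma^2}\le0.1$.
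\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The event $E_1\cap E_2\cap E_3\cap E_4$ has probability at least $0.6$. We show that on it $\n{Sx}\ge1/(8N)$. This suffices, because $N\le101/\psi$. Suppose instead that
\begin{equation}\label{eq:small}
\n{Sx}<\frac1{8N}=\frac{h^2}4 .
\end{equation}

\textbf{1. The search has finished.} Since $\n{Tx}\le1$, we have $\n x\le2$ and $\Pi x=x$. We also have $\sum_i\omega_{i,j}\le\sqrt m$ and $\ip{u_j,x}=f_{j-1}(x)+\ip{u_j,Sx}$. As $f_{j-1}(x)\le h$, these give
\[
f_j(x)\ge f_{j-1}(x)-|\ip{u_j,Sx}|-\sqrt m\,\zeta .
\]
Summing, we obtain for all $j\le2N$
\begin{equation}\label{eq:half}
f_j(x)\ge h-\sqrt{2N}\,\n{Sx}-2N\sqrt m\,\zeta>h/2 .
\end{equation}
In particular $\ip{u_N,x}>\zeta$. By $E_1$, the vector $u_N$ has been revealed, so $s_{N+1}\le t$. Let $G$ be the set of stages that are not short, and let $g=|G|$. By $E_2$, $g\ge N/2\ge50/\psi$.

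\textbf{2. The case $\psi^2=\EE\min\{Y/t,1\}^2$.} Put $\bar Y=\min\{Y,t\}$, so that $\EE\bar Y^2=\psi^2t^2$ and $\EE\bar Y\le\psi t$. A job of duration $y$ that starts in stage $l<j$ contributes at least $(\min\{y,t\}-(s_j-s_l))_+$ to $mW_j$. Jobs with a positive contribution are running at time $s_j$, so they belong to different nodes. For $0\le s\le t$ we have $\EE(\bar Y-s)_+=\int_s^t\PP[Y>y]\,dy$. Hence $E_4$ gives
\begin{equation}\label{eq:W}
\sum_jW_j\ge\frac1{20}\sum_{\substack{l,j\in G\\ l<j}}\Big(\EE\big(\bar Y-(s_j-s_l)\big)_+-\gamma t\Big).
\end{equation}
For $0\le y\le t$, Cauchy--Schwarz yields
\[
gy+2\sum_{\substack{l,j\in G\\ l<j}}\big(y-(s_j-s_l)\big)_+=\int_0^{2t}\Big(\sum_{j\in G}\mathbf 1_{[s_j,s_j+y]}(s)\Big)^2ds\ge\frac{g^2y^2}{2t}.
\]
Average this over the law of $\bar Y$, with the times $s_j$ held fixed, and insert it into \eqref{eq:W}. Using $g^2\gamma\le1$ and $g\psi\ge50$, we get
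\[
\sum_jW_j\ge\frac t{40}\Big(\frac{(g\psi)^2}2-g\psi-1\Big)>20t .
\]
This contradicts $E_3$.

\textbf{3. The case $\psi^3=\PP[Y>t]$.} By $E_4$, each stage in $G$ starts at least $q\psi^3/2$ jobs that last longer than $t$. Such a job occupies its node beyond time $t$, so these jobs lie on distinct nodes. There are at least $gq\psi^3/2\ge m\psi^2$ such nodes.

If $i$ is one of them, all its jobs started before $s_{N+1}$. So $v_{i,j}$ is unrevealed at time $t$ for every $j>N$. By $E_1$ and \eqref{eq:half},
\[
\ip{v_{i,j},Tx-x}\ge\frac h{2\sqrt m}-\zeta\ge\frac h{4\sqrt m}\qquad(N<j\le2N).
\]
Summing the squares gives $\n{Sx}^2\ge m\psi^2\cdot N\cdot h^2/(16m)=\psi^2/32$. This contradicts \eqref{eq:small}, since $1/(8N)\le\psi/800$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exp}}

\begin{proof}
The function $\cR$ is nonincreasing, since a method can keep an earlier output. Dominated convergence gives $\psi(t)\to0$, so part 1 follows from \eqref{eq:both}.

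For $t\ge1$ we have $\psi(t)\ge(\EE\min\{Y,1\}^2)^{1/2}/t$. Hence $K(\psi(t))=t^{o(1)}$, and \eqref{eq:both} gives, for each fixed $\theta\in(0,1)$,
\[
\psi(t)/2000\le\cR(t)\le t^{o(1)}\psi(t^\theta).
\]
So $\psi(t)=t^{-a+o(1)}$ implies $\cR(t)=t^{-a+o(1)}$.

In part 2, $\EE\min\{Y,t\}^2=\int_0^t2s\,\PP[Y>s]\,ds=t^{\max\{0,2-\alpha\}+o(1)}$. The two terms of $\psi$ therefore decay with exponents $\min\{1,\alpha/2\}$ and $\alpha/3$, whose minimum is $\min\{1,\alpha/3\}$.

In part 3, the moment condition is equivalent to $\PP[Y>t]\le t^{-3+o(1)}$. It implies $\EE Y^2<\infty$, and hence $\psi(t)=t^{-1+o(1)}$. The converse follows from $\PP[Y>t]\le(2000\,\cR(t))^3$.
\end{proof}

\section{Proof of Convergence for Bounded Mean Residual Time}\label{sec:stack}
In the algorithm of this section, coin tosses decide which iterates a node will evaluate. The state of the node affects only when the results arrive.

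\begin{defn}[Stack algorithm]\label{def:stack}
Let $h=\min_ib_i$, $p_i=h/(15b_i)$ and $\eta=1/8$. A shared vector $z$ starts at $x^0$. Let $z^k$ be its value at time $kh$, and put
\[
x^k=\frac{z^1+\dots+z^k}k,\qquad g^k=kSx^k-(k-1)Sx^{k-1}\qquad(k\ge1).
\]
At time $kh$, each node $i$ tosses a fresh coin $\chi_i^k\in\{0,1\}$ with mean $p_i$. If $\chi_i^k=1$, it puts \textbf{ticket $k$} on top of its stack.

Whenever a node is not serving a ticket and its stack is nonempty, it removes the top ticket $k$ and serves it. To do so, it evaluates $T_i$ at $x^k$ and at $x^{k-1}$, and then updates
\[
z_i\gets z_i-\eta g_i^k .
\]
A service that ends at time $kh$ is processed, and the next one is begun, before $z^k$ is recorded and the coins are tossed.
\end{defn}

Let $e_i^k$ be the sum of $g_i^l$ over the tickets $l<k$ of node $i$ that are waiting or in service just before toss $k$. The vectors $z^k$, $g^k$ and $e^k$ are determined before that toss. For fixed $k$ they are bounded by a deterministic constant. Fix $N\ge1$ from now on.

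\subsection{Preliminary results}
The first lemma shows that, summed over time, $g^k$ behaves like a residual evaluated at $z^k$.

\begin{lem}[Fundamental inequality for averages]\label{lem:avg}
We have $\sum_{k=1}^N\ip{g^k,z^k-x^*}\ge\frac12\sum_{k=1}^N\n{g^k}^2$.
\end{lem}

\begin{proof}
For any sequences $u^k,v^k$ in $\HH$, expanding and telescoping gives
\[
\sum_{k=1}^N\ip{ku^k-(k-1)u^{k-1},\,kv^k-(k-1)v^{k-1}}
=N\ip{u^N,v^N}+\sum_{k=1}^Nk(k-1)\ip{u^k-u^{k-1},v^k-v^{k-1}} .
\]
Take $u^k=Sx^k$ and $v^k=x^k-x^*-\frac12Sx^k$. The left side is $\sum_k\ip{g^k,z^k-x^*-\frac12g^k}$. Every term on the right is nonnegative by \eqref{eq:coco}.
\end{proof}

The second lemma uses the order of service. A ticket never waits for the tickets below it in the stack, so its delay can be bounded whatever its size.

\begin{lem}[Pending updates]\label{lem:pending}
For every $i$, we have $\EE\sum_{k=1}^N\n{e_i^k}^2\le\frac94\,\EE\sum_{k=1}^N\n{g_i^k}^2$.
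\end{lem}

\begin{proof}
\textbf{1. Arrivals during a service.} A service consists of two jobs. From any stopping time, its remaining length therefore has conditional mean at most $2b_i$. Whether it is still in progress at a toss is determined before that toss. So the conditional expected number of tickets created during the rest of the service is at most
\begin{equation}\label{eq:arr}
p_i(2b_i/h+1)\le\tfrac15 .
\end{equation}

\textbf{2. The tickets that an arrival finds.} For a ticket $k$, let $\sigma(k)$ be the ticket in service and $\pi(k)$ the top ticket of the stack just before $k$ is created, if they exist. The tickets below a waiting ticket do not move. So the stack found by $k$ is $\pi(k),\pi^2(k),\dots$, and
\begin{equation}\label{eq:e}
e_i^k=g_i^{\sigma(k)}+\sum_{a\ge1}g_i^{\pi^a(k)},
\end{equation}
where terms with an undefined index are zero.

Condition on the history at the creation of a ticket $l$. By \eqref{eq:arr}, the expected number of $k$ with $\sigma(k)=l$ is at most $1/5$. Each period that $l$ spends waiting on top of the stack ends in one of two ways. Either a ticket $k$ with $\pi(k)=l$ arrives, or $l$ enters service and never returns. By \eqref{eq:arr}, the first outcome has conditional probability at most $1/5$ in each period. So the expected number of $k$ with $\pi(k)=l$ is at most $\sum_{a\ge1}5^{-a}=1/4$.

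\textbf{3. Summation.} For a random sequence $u$, define the seminorm $|u|^2=\EE\sum_{k\le N}\chi_i^k\n{u^k}^2$. The vectors $g_i^l$ and $g_i^{\pi^{a-1}(l)}$ are determined when ticket $l$ is created. Grouping the tickets $k$ by $\sigma(k)$ or by $\pi(k)$, we get
\[
|g_i^{\sigma}|^2\le\tfrac15|g_i|^2,\qquad |g_i^{\pi^a}|^2\le\tfrac14|g_i^{\pi^{a-1}}|^2\le\dots\le4^{-a}|g_i|^2 .
\]
By \eqref{eq:e} and the triangle inequality, $|e_i|\le(5^{-1/2}+1)|g_i|\le\frac32|g_i|$. Both $e_i^k$ and $g_i^k$ are determined before toss $k$, so $\chi_i^k$ may be replaced by $p_i$ on both sides.
\end{proof}

\subsection{Building a Lyapunov function}
Let $y^k$ be the vector that results from applying all pending updates at once:
\[
y_i^k=z_i^k-\eta e_i^k=x_i^0-\eta\sum_{l<k}\chi_i^lg_i^l .
\]
Write $\n u_p^2=\sum_i\n{u_i}^2/p_i$, and put $\xi^k=\n{y^k-x^*}_p^2$. Thus $\xi^1=\n{x^0-x^*}_p^2$.

\begin{lem}[Descent lemma for the stack algorithm]\label{lem:desc2}
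We have $\EE\,\xi^{N+1}+\frac1{16}\EE\sum_{k=1}^N\n{g^k}^2\le\xi^1$.
\end{lem}

\begin{proof}
Expand $\xi^{k+1}$, average over the coins of toss $k$, and use $y^k=z^k-\eta e^k$. This gives
\[
\EE\,\xi^{k+1}=\EE\,\xi^k+\EE\Big[-2\eta\ip{g^k,z^k-x^*}+2\eta^2\ip{g^k,e^k}+\eta^2\n{g^k}^2\Big].
\]
Sum over $k\le N$, and write $\Sigma=\EE\sum_{k\le N}\n{g^k}^2$. By Lemma~\ref{lem:avg}, the first terms contribute at most $-\eta\Sigma$. By Lemma~\ref{lem:pending} and Cauchy--Schwarz, the second terms contribute at most $3\eta^2\Sigma$. Hence $\EE\,\xi^{N+1}\le\xi^1-\eta(1-4\eta)\Sigma$, and $\eta(1-4\eta)=1/16$.
\end{proof}

\subsection{Convergence proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
The sum $g^1+\dots+g^N$ telescopes to $NSx^N$. Therefore
\[
Np_iS_ix^N=\frac{x_i^0-y_i^{N+1}}\eta-M_i,\qquad M_i=\sum_{k=1}^N(\chi_i^k-p_i)g_i^k .
\]
Each $M_i$ is a sum of martingale differences. Lemma~\ref{lem:desc2} gives
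\[
\EE\n M_p^2\le\EE\sum_{k=1}^N\n{g^k}^2\le16\,\xi^1,\qquad \EE\n{x^0-y^{N+1}}_p^2\le4\,\xi^1 .
\]
By the triangle inequality,
\[
N\Big(\EE\sum_ip_i\n{S_ix^N}^2\Big)^{1/2}\le(16+4)\sqrt{\xi^1}=20\Big(\sum_i\frac{\n{x_i^0-x_i^*}^2}{p_i}\Big)^{1/2}.
\]
Substituting $p_i=h/(15b_i)$ and $t=Nh$ gives the theorem.
\end{proof}

\end{document}
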